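# The Fundamental Limit of Low-resolution Image Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image rescaling asks for a low-resolution (LR) image that resembles an ordinary thumbnail and still determines the high-resolution (HR) original accurately. We find the exact trade-off between these two goals when the LR pixels are rounded. The result holds for every stationary ergodic image source with finite variance and finite differential entropy rate. Convolutional coupling flows of fixed depth approach the limit over any finitely supported wavelet basis or tight frame. Among measurable flows, it costs nothing to make the latent variable exactly white Gaussian and independent of the LR image. For sources generated from white noise, the LR image can also have exactly the distribution of ordinary thumbnails. The optimal error is then that of the best lossy codec working at the lossless bit rate of the thumbnail. For fine rounding we obtain explicit formulas.

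## 1. Introduction

Images are routinely stored and sent as thumbnails and enlarged again later. Invertible networks that learn both steps together [1, 2, 3] reconstruct several decibels better than super-resolution networks applied to bicubic thumbnails. Successive architectures keep raising the score, which leaves a basic question: *How accurately can an HR image be recovered from any LR image that stays close to the ordinary thumbnail?*

In mathematical terms, let $X$ be a random HR image, and let $S=AX$ be its low-pass filtered and downsampled version. We seek a downscaling map $\varphi$ and an upscaling map $\psi$ with
$$
Y=\varphi(X)\approx S,\qquad \hat X=\psi(Y)\approx X .
$$
The pixels of $Y$ must lie on a grid $\Delta\mathbb Z$, as they do in an image file. A flow realizes $\varphi$ as one component of a bijection $X\leftrightarrow(Y,Z)$. It is trained so that the discarded component $Z$ is close to white Gaussian noise independent of $Y$.

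Bao, Pang, Shen, Zheng and Zou [1] build such a flow, LR2Flow, on a wavelet tight frame. They show that one affine coupling layer has optimal error $\mathbb E\|X-\mathbb E[X\mid S]\|^2$, where $S$ is the low-pass band, and they leave deeper flows open. This value is the error of ideal super-resolution, so it cannot account for the gain of learned downscaling.

We determine the optimum over all depths and all local architectures. It is governed by one convex constraint: the information that $(Y,\hat X)$ carries about $X$ may not exceed the entropy of $Y$ (Theorem 3.1). We also solve the problem in which the flow must produce exactly the thumbnail distribution together with independent white noise (Theorem 3.3). Section 4 evaluates these limits. As the allowed LR error grows, the HR error first follows a theta-function law, then a power law, and then levels off at the performance of an optimal codec.

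**Notations.** A field is a family $X=(X_k)_{k\in\mathbb Z^2}$, and $X_\Lambda$ is its restriction to $\Lambda$. We write $\Lambda=\Lambda_L=\{0,\dots,L-1\}^2$, and $\Lambda^t$ for this box enlarged by $t$ on every side. The symbols $H,h,I$ denote entropy, differential entropy and mutual information, in nats. Their rates are
$$
\mathsf H(Y)=\lim_{L}\frac{H(Y_\Lambda)}{|\Lambda|},\qquad
\mathsf h(X)=\lim_{L}\frac{h(X_\Lambda)}{|\Lambda|},\qquad
\mathsf I(X;V)=\limsup_{L}\frac{I(X;V_\Lambda)}{|\Lambda|}.
$$
Integrals in $\omega$ use normalized measure on the frequency torus.

## 2. Related Work

Three lines of work bear on our results.

(i) *Learned rescaling.* Flow-based rescaling and its distribution-matching objective are due to Xiao et al. [2], with later designs in [1, 3, 4]. The error analysis in [1] covers single blocks and orthogonal linear maps. Limits of learned compression are studied in [5], where the code need not be a viewable image.

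(ii) *Information embedding.* The closest earlier result is that of Cuff and Zhao [6]. For memoryless finite-alphabet sources and block codes, they proved that $I(X;Y,\hat X)\le H(Y)$ characterizes the attainable statistics of a chain $X\to Y\to\hat X$. Our constraint is the rate form of theirs. Related memoryless results concern reversible embedding [7], embedding with compression [8], and embedding that preserves the cover distribution [9]. Hiding data in rounding decisions, and doing so with a Gibbs distribution, are ideas from steganography [10, 11].

(iii) *Coding and ergodic theory.* We borrow soft covering from [12], the passage from block codes to stationary codes from [13], and the approximation of couplings by isomorphisms from the Burton–Rothstein method [14]. Our high-resolution estimates follow [15]. The structure theorems [16, 17, 18] are used as stated in Appendix A.

The memoryless theorems do not cover correlated images, shift-equivariant networks, or exact invertibility with a Gaussian latent field. To our knowledge, the results on exact flows and the rescaling formulas of Section 4 are new.

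## 3. The Rescaling Model

We first specify the sources and the classes of rescalers, and then state the optimal errors.

### 3.1. The Construction of the Model

Fix a rescaling factor $s\ge2$ and put $m=s^2$. Grouping the pixels of a gray-scale image into $s\times s$ cells gives a field with $X_k\in\mathbb R^m$. Throughout, we assume that
$$
X\text{ is stationary and ergodic},\qquad \mathbb E\|X_0\|^2<\infty,\qquad \mathsf h(X)>-\infty. \tag{3.1}
$$
The last condition holds for digital images after the dequantization noise customary in flow models is added.

The operator $A$ is a nonzero finitely supported filter followed by downsampling by $s$. Its frequency response is a row vector $a(\omega)\in\mathbb C^m$. Let $Q$ denote rounding to $\Delta\mathbb Z$. The *ordinary thumbnail* is $\bar Y=Q(S)$. The two losses, both per LR pixel, are
$$
\mathcal L_{\rm LR}=\mathbb E|Y_0-S_0|^2,\qquad \mathcal L_{\rm HR}=\mathbb E\|X_0-\hat X_0\|^2 .
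$$

A *factor* of a field is its image under a measurable map that commutes with shifts. The map is *local* if each output depends on finitely many inputs. It is an *isomorphism* if it is invertible outside null sets. We consider three classes of rescalers.

**(i) Local rescalers.** Here $Y=\varphi(X)$ takes values in $\Delta\mathbb Z$ and $\hat X=\psi(Y)$, with arbitrary local maps $\varphi$ and $\psi$.

**(ii) LR2Flow networks [1].** Let $W$ be a stride-$s$ filter bank with $r+1$ nonzero finitely supported filters and $W^\top W=I$. It may be orthonormal or redundant. A flow block consists of a channelwise scaling and bias, an orthogonal $1\times1$ convolution, and an affine coupling
$$
(c_0,c_H)\mapsto\big(c_0,\ c_H\odot e^{g_1(c_0)}+g_2(c_0)\big),
$$
where $g_1,g_2$ are convolutional ReLU networks. For a composition $\mathcal F$ of such blocks, set
$$
Y=Q\big([\mathcal F(WX)]_0\big),\qquad \hat X=W^\top\mathcal F^{-1}(Y,0),
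$$
where $[\cdot]_0$ is channel $0$. The zero latent input is the inference rule of [1].

**(iii) Exact flows.** These are isomorphisms $\mathcal G:X\mapsto(Y,Z)$ such that $Y$ takes values in $\Delta\mathbb Z$ and $Z$ is an i.i.d. standard Gaussian field in $\mathbb R^{m-1}$, independent of $Y$. The reconstruction averages $\mathcal G^{-1}(Y,Z)$ over $Z$, so $\hat X=\mathbb E[X\mid Y]$. An exact flow is *matched* if the whole field $Y$ has the same law as $\bar Y$.

We write $e_{\rm loc}(\delta)$, $e_{\rm net}(\delta)$, $e_{\rm flow}(\delta)$ and $e_{\rm match}(\delta)$ for the infimum of $\mathcal L_{\rm HR}$ over the respective class, subject to $\mathcal L_{\rm LR}<\delta$.

### 3.2. Reconstruction Error Analysis

Consider any fields $(Y,\hat X)$ that are jointly stationary with $X$ and satisfy $Y_k\in\Delta\mathbb Z$. Neither needs to be a function of the others. Call the pair *admissible* if
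$$
\mathsf I(X;Y,\hat X)\le \mathsf H(Y), \tag{3.2}
$$
and define
$$
e^*(\delta)=\inf\{\mathcal L_{\rm HR}:\ (Y,\hat X)\text{ admissible},\ \mathcal L_{\rm LR}<\delta\}. \tag{3.3}
$$
As with Shannon's distortion-rate function, this is a convex problem in the conditional law of $(Y,\hat X)$ given $X$.

**Case I: free LR distribution.**

**Theorem 3.1.** *Under (3.1), for all $\Delta,\delta>0$ and every $W$ as above,*
$$
e_{\rm loc}(\delta)=e_{\rm net}(\delta)=e_{\rm flow}(\delta)=e^*(\delta).
$$
*The value of $e_{\rm net}$ is unchanged if only $r+3$ flow blocks are allowed.*

The proof is in Appendix B. The equality $e_{\rm flow}=e^*$ shows that a white Gaussian latent field, independent of the LR image, is compatible with optimal reconstruction. No mixing assumption on the source is needed.

**Remark 3.2.** The limit does not depend on $W$. Within this model, any advantage of a redundant frame must therefore come from network size, conditioning or training.

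**Case II: matched LR distribution.** Call $X$ *noise-generated* if it is a factor of an i.i.d. field. Examples include stationary Gaussian fields with a spectral density and the outputs of convolutional generators driven by white noise.

**Theorem 3.3.** *Assume (3.1). Let $X$ be noise-generated and let $\bar Y$ be nonconstant. Then, for all $\delta>0$,*
$$
e_{\rm match}(\delta)=\inf\big\{\mathcal L_{\rm HR}:\ Y\overset{\rm law}{=}\bar Y,\ \ \mathsf I(X;Y,\hat X)\le\mathsf H(\bar Y),\ \ \mathcal L_{\rm LR}<\delta\big\},
$$
*where the infimum is over pairs jointly stationary with $X$.*

The proof is in Appendix C.

**Remark 3.4.** Theorem 3.3 needs some assumption beyond (3.1). Take $s=2$ and the linear B-spline low-pass filter of [1]. Let the image be white Gaussian noise plus the grating $(-1)^i\cos 2\pi(\alpha j+\Theta)$, with $\alpha$ irrational and $\Theta$ uniform. The filter removes the grating, so $\bar Y$ paired with independent white noise is mixing, whereas $X$ is not. Hence no matched flow exists. Theorem 3.1 still applies to this source.

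## 4. Applications

We now evaluate the limits of Section 3. The proofs are in Appendix D.

### Image rescaling

Suppose first that the LR error is comparable to the rounding error $\Delta^2/12$. For $\rho>1/12$ define
$$
\vartheta_\beta(t)=\sum_{j\in\mathbb Z}e^{-\beta(j-t)^2},\qquad
\Gamma(\rho)=\inf_{\beta>0}\Big\{\beta\rho+\int_0^1\log\vartheta_\beta(t)\,dt\Big\}.
$$
Let $D_{X|S}(R)$ be the conditional distortion-rate function. It is the infimum of $\mathcal L_{\rm HR}$ over jointly stationary $\hat X$ with $\limsup_L|\Lambda|^{-1}I(X;\hat X_\Lambda\mid S)\le R$.

**Theorem 4.1.** *Under (3.1), for every $\rho>1/12$,*
$$
\lim_{\Delta\to0}e^*(\rho\Delta^2)=D_{X|S}\big(\Gamma(\rho)\big).
$$

In this regime, optimal rescaling is ideal super-resolution aided by exactly $\Gamma(\rho)$ hidden nats per LR pixel. The single-layer solution $\hat X=\mathbb E[X\mid S]$ of [1] uses none of them.

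**Example.** Let $X$ be Gaussian with spectral density $f$, and let $\lambda_1(\omega),\dots,\lambda_{m-1}(\omega)$ be the nonzero eigenvalues of $f-fa^*(afa^*)^{-1}af$. By reverse water-filling [20], the limit equals
$$
\sum_j\int\min(\theta,\lambda_j)\,d\omega,\qquad\text{where}\quad \frac12\sum_j\int\log^+\frac{\lambda_j}{\theta}\,d\omega=\Gamma(\rho).
$$

For larger LR errors, the source enters through a single number. Define
$$
\Phi(\delta,D)=\sup\big\{\mathsf h(N):\ \mathbb E|(AN)_0|^2\le\delta,\ \ \mathbb E\|N_0\|^2\le D\big\},
$$
where $N$ ranges over centered stationary Gaussian fields. This function depends only on $A$.

**Theorem 4.2.** *Assume (3.1) and that $a(\omega)\ne0$ for all $\omega$. Let $\delta\to0$ and $\Delta^2/\delta\to0$. Then $e^*(\delta)\sim D_0$, where $D_0$ is the unique solution of*
$$
\Phi(\delta,D_0)=\mathsf h(X)-\mathsf h(S)+\log\Delta .
$$
*In particular, with $\mathsf h_\perp=\mathsf h(X)-\mathsf h(S)+\int\log\|a\|\,d\omega$,*
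$$
e^*(\delta)\sim
\begin{cases}
\dfrac{m-1}{2\pi e}\Big(\dfrac{\Delta^2e^{2\mathsf h_\perp}}{2\pi e\,\delta}\Big)^{1/(m-1)}, & \delta/\Delta^{2/m}\to0,\\[3mm]
\dfrac{m}{2\pi e}\Big(\Delta\,e^{\mathsf h(X)-\mathsf h(S)}\Big)^{2/m}, & \delta/\Delta^{2/m}\to\infty .
\end{cases}
$$

In the first range, each decibel of LR fidelity that is given up buys $1/(s^2-1)$ decibels of HR fidelity. In the second range it buys nothing to leading order. The entropy difference $\mathsf h(X)-\mathsf h(S)$ takes the place of the conditional variance that governs a single layer.

### Image compression

Let $D_X(R)=\inf\{\mathcal L_{\rm HR}:\mathsf I(X;\hat X)\le R\}$ be Shannon's distortion-rate function. The rate $\mathsf H(\bar Y)$ is the cost of storing the ordinary thumbnail losslessly.

**Theorem 4.3.** *Assume (3.1), put $\bar D=D_X(\mathsf H(\bar Y))$, and suppose that*
$$
\sqrt\delta>\frac\Delta2+\sup_\omega\|a(\omega)\|\,\sqrt{2\bar D}.
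$$
*Then $e^*(\delta)\le\bar D$. Under the hypotheses of Theorem 3.3,*
$$
e_{\rm match}(\delta)=D_X\big(\mathsf H(\bar Y)\big),
$$
*and no matched flow has a smaller error, whatever its LR loss.*

This statement holds at every $\Delta$. An LR image can be statistically indistinguishable from an ordinary thumbnail and still be as close as desired to an optimal compressed file for the HR image. For the box filter and the B-spline filter of [1], $\sup\|a\|^2=1/m$. Apart from rounding, the required LR mean squared error is then only twice the HR mean squared error per pixel.

## 5. Conclusion

We determined the optimal trade-off between LR fidelity and HR reconstruction for stationary ergodic images, and showed that coupling networks and exact flows both approach it. For noise-generated sources with exact distribution matching, rescaling is equivalent to optimal compression at the entropy of the thumbnail.

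These are existence results. They give no bounds on width, receptive field or condition number, and the exact flows are measurable but need not be continuous. The model includes rounding, but neither clipping to a bounded range nor later corruption of the LR image.

## Appendix A. Auxiliary Results

We use the following known facts. A field is *free* if, almost surely, no nonzero shift fixes it.

**(A1) Entropy rates.** Let $U,V$ be jointly stationary with $H(U_0)<\infty$. Then $H(U_\Lambda|V_\Lambda)/|\Lambda|$ and $H(U_\Lambda|V)/|\Lambda|$ have the same limit $\mathsf H(U|V)$, which is the infimum of the second sequence. Likewise $\mathsf h(X)=\inf_L h(X_\Lambda)/|\Lambda|$. Mutual information is lower semicontinuous under weak convergence. Differential entropy is upper semicontinuous under mean-square convergence, and hence so is $\mathsf h$.

**(A2) Rokhlin's lemma [16].** Given a free stationary field, a box and $\varepsilon>0$, one can choose disjoint translates of the box, as a factor of the field, that cover the origin with probability above $1-\varepsilon$. We call these translates *tiles*. The choice can be made local: approximate the event that a tile starts at the origin by a cylinder event, and delete overlapping tiles.

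**(A3) Ornstein theory [16].** A factor of an i.i.d. field is isomorphic to an i.i.d. field. Two i.i.d. fields with equal entropy, finite or infinite, are isomorphic.

**(A4) Weak Pinsker theorem [17].** For every $\varepsilon>0$, a free ergodic $\mathbb Z^2$-system is isomorphic to the product of an i.i.d. field and a system of entropy below $\varepsilon$.

**(A5) Generator theorem [18].** A free ergodic $\mathbb Z^2$-system with entropy below the binary entropy of $\eta$ is isomorphic to a $\{0,1\}$-valued field $\zeta$ with $\mathbb P(\zeta_0=1)=\eta$.

Under (3.1), every $X_\Lambda$ has a density, so $X$ is free. Rounding $X$ with step $\varepsilon$ gives an entropy rate of at least $\mathsf h(X)-m\log\varepsilon$. Thus $X$ has infinite entropy as a dynamical system.

## Appendix B. Proof of Theorem 3.1

**Lower bounds.** If $\mathcal L_{\rm LR}<\delta$, then $Y_0$ has finite variance and hence finite entropy. If $\hat X$ is a local function of $Y$ of radius $t$, then
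$$
I(X;Y_\Lambda,\hat X_\Lambda)\le H(Y_{\Lambda^t}),
$$
so the pair is admissible. For an exact flow, approximate $\mathbb E[X_0|Y]$ in $L^2$ by $\mathbb E[X_0|Y_{[-t,t]^2}]$. Therefore all three errors are at least $e^*(\delta)$.

For the upper bounds, start from an admissible pair with $\mathcal L_{\rm LR}<\delta$ and finite $\mathcal L_{\rm HR}$.

**Step 1: preparation.** Toss one coin for the whole field. With small probability, replace $Y$ by an independent field of fair $\{0,\Delta\}$-valued variables and replace $\hat X$ by $0$. Mutual information is convex in the conditional law and entropy is concave, so (3.2) becomes strict.

Next, set the large values of $Y$ to zero, obtaining $Y'$, and quantize $\hat X$ to finitely many values. This does not increase $\mathsf I$. It lowers $\mathsf H(Y)$ by at most $H(Y_0|Y_0')$, which tends to zero as the cutoff grows. These operations change the losses arbitrarily little.

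We may thus assume finite alphabets, strict inequality in (3.2), and losses $\delta_1<\delta$ and $D_1$. Let $\mathcal Y\ni0$ be a finite alphabet for $Y$, and fix a spare value $\star\in\Delta\mathbb Z\setminus\mathcal Y$. Put $V=(X,S)$ and choose $L$ such that
$$
I(V_\Lambda;Y_\Lambda,\hat X_\Lambda)-H(Y_\Lambda)=-2\gamma<0 .
$$
Let $P(y,\hat x|v)$ and $q(\hat x|y)$ be the conditional laws of these blocks. Then
$$
\iota(v,y,\hat x)=\log\frac{P(y,\hat x|v)}{q(\hat x|y)}
$$
is integrable with mean $-2\gamma$.

**Step 2: a block code.** Cut a large box $\Lambda_K$ into $L^2$ strips of width $\lfloor K/L^2\rfloor$, one for each residue $o\in\Lambda_L$. In strip $o$, take all translates of $\Lambda_L$ by elements of $o+L\mathbb Z^2$ that fit. This gives $n$ disjoint boxes covering a fraction $1-o(1)$ of $\Lambda_K$. Let $v_1,\dots,v_n$ be the contents of $V$ in these boxes.

For integrable $g$, we have $n^{-1}\sum_i g(v_i)\to\mathbb Eg$ in $L^1$. Indeed, by the mean ergodic theorem, the average over strip $o$ converges to the shift by $o$ of one $L\mathbb Z^2$-invariant function. The mean of these shifts is $\mathbb Z^2$-invariant, hence constant.

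Draw $(y_i,\hat x_i)$ independently from $P(\cdot|v_i)$. The same convergence holds for integrable $g(v_i,y_i,\hat x_i)$. For bounded $g$, the conditional variance of the average is $O(1/n)$, and the general case follows by truncation.

Let $G(v)$ be the set of sequences $(y,\hat x)$ whose average losses on the $n$ boxes are at most $\delta_1+\varepsilon$ and $D_1+\varepsilon$. With probability tending to one over $v$, the part of $G(v)$ on which $\sum_i\iota\le-\gamma n$ has conditional probability at least $1/2$. For such $v$,
$$
\sum_{(y,\hat x)\in G(v)}q^{\otimes n}(\hat x|y)\ge\tfrac12e^{\gamma n}.
$$
Now draw a decoder by choosing $\psi_K(y)\sim q^{\otimes n}(\cdot|y)$ independently for every word $y$. The probability that no $y$ satisfies $(y,\psi_K(y))\in G(v)$ is at most $\exp(-e^{\gamma n}/2)$. Hence some deterministic decoder has failure probability $p_K\to0$. The encoder outputs the first suitable word, and outputs zeros on failure.

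**Step 3: a local rescaler.** By (A2), choose tiles of shape $\Lambda_{K+1}$ locally from $X$, covering the origin with probability at least $1-1/K$. Let $R$ be the event that a tile starts at the origin, and let $E$ be the failure event of the block code.

By ergodicity, the probabilities of the intersections of $E$ with the shifts of $R$ average to $\mathbb P(R)p_K$. After shifting all tiles by one fixed vector, we may therefore assume that
$$
\mathbb P(R\cap E)\le\mathbb P(R)(p_K+1/K).
$$

Apply the block encoder in every tile, write $\star$ at its corner $(K,K)$, and write $0$ at all unused sites. The decoder locates the tiles from the symbols $\star$ and applies $\psi_K$. It outputs $0$ at unused sites and on invalid patterns. Both maps are local and have finite range.

Coded sites of successful tiles contribute at most $\delta_1+\varepsilon$ and $D_1+\varepsilon$ to the losses. The origin fails to be such a site with probability $o(1)$. Its losses are always at most $C(1+\|V_0\|^2)$, with $C$ independent of $K$, so the remaining contribution is $o(1)$. This proves $e_{\rm loc}\le e^*$.

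Fix such a rescaler $(\varphi,\psi)$ for the remaining steps. From now on, let $\mathcal Y$ denote the range of $\varphi$ together with $0$.

**Step 4: networks.** Using channel permutations, one flow block can add local functions of any one channel to the other channels. We first allow bounded Borel functions here.

Put $c=WX$, with channels $c_0,\dots,c_r$. Each coefficient has a density. Since $X=W^\top c$, there is a partition of $\mathbb R$ into $N$ intervals such that, outside an event of probability $\eta$, the value $\varphi(X)_0$ is a function of the interval indices $n_j\in\{0,\dots,N-1\}$ of nearby coefficients. For large $M$, define $\mathcal F_1$ by three operations.

1. For each $j\ne1$, add $MN^jn_j$ to $c_1$. This takes $r$ blocks. Wherever the original coefficient satisfies $|c_1|<M/2$, the new channel $1$ determines all the indices.
2. Compute from channel $1$ the resulting approximation $y\in\mathcal Y$ of $\varphi(X)$, and add $My$ to $c_0$.
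3. Divide channel $0$ by $M$.

Channel $0$ now equals $y+c_0/M$. Its rounding $Y'$ satisfies $\mathbb P(Y_0'\ne\varphi(X)_0)\le2\eta$ for large $M$.

For a $\mathcal Y$-valued field $y$, put $w=W\psi(y)$. This field takes finitely many values. Choose a small $\tau>0$ such that, at each site, $w_1+\tau y$ determines $y$. Define $\mathcal F_2^{-1}$ by two couplings.

1. Reading channel $0$, add $(w_1+\tau y,w_2,\dots,w_r)$ to the other channels.
2. Reading channel $1$, recover $y$ and add $w_0/M-y$ to channel $0$.

Both coupling functions are set to zero unless all the entries they read lie in the relevant finite sets. Likewise, set the coupling functions of $\mathcal F_1$ to zero when their central input is one of the finitely many values of $w_j$ or $w_1+\tau y$.

In the forward pass, every entry is a nonzero multiple of a coefficient plus a finite-valued variable, so it has no atoms. Therefore this last change does not affect $\mathcal F_1(WX)$, and $\mathcal F_2$ fixes $\mathcal F_1(WX)$, almost surely. The flow $\mathcal F=\mathcal F_2\circ\mathcal F_1$ has $r+3$ blocks and produces $Y'$. Its inverse satisfies
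$$
W^\top\mathcal F^{-1}(Y',0)=\psi(Y')+O(\tau)
$$
at every site near which $Y'$ is $\mathcal Y$-valued.

That condition can fail only if $|c_0|\ge M\Delta/2$ nearby, an event of probability $o(M^{-2})$. In all cases,
$$
|Y_0'|\le C_1+|c_0(0)|,\qquad \|\hat X_0\|\le C_2\Big(M+\sum_{|k|\le C_2}|c_0(k)|\Big), \tag{B.1}
$$
where $C_1$ is independent of $N$ and $M$, and $C_2$ is independent of $M$. The exceptional event thus contributes $o(1)$ to the losses as $M\to\infty$. With $\eta$ and $\tau$ small and then $M$ large, both losses are arbitrarily close to those of $(\varphi,\psi)$.

It remains to pass to ReLU networks. By Lusin's theorem, replace each coupling function by a continuous one with the same bound. It can be chosen to agree with the original outside a set of small probability under both the forward and the inverse input laws. By locality, $Y_0'$ and $\hat X_0$ change only with small probability.

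Then approximate these continuous functions locally uniformly by ReLU networks with the same bounds. The value being rounded lies almost surely off the rounding thresholds, so the outputs converge in probability. The bounds (B.1) give convergence of the losses. Thus $e_{\rm net}\le e^*$.

**Step 5: exact flows.** Choose a new spare value $\star\notin\mathcal Y$ and a small $\eta>0$. By (A4), $X$ is isomorphic to the product of a system of very small entropy and an i.i.d. field, which must have infinite entropy. By (A3), we can move a nontrivial i.i.d. field of small entropy from the second component to the first, making the first free. Then (A3) and (A5) give an isomorphism
$$
X\longleftrightarrow(\zeta,U).
$$
Here $\zeta$ is free and binary with $\mathbb P(\zeta_0=1)=\eta$, and $U$ is i.i.d. uniform on $[0,1]$ and independent of $\zeta$.

Outside an event of probability $\eta$, the value $\varphi(X)_0$ equals a $\mathcal Y$-valued local function $g$ of $(\zeta,U)$, of some radius $t$. Choose tiles from $\zeta$ so that $[-t,t]^2$ lies within one tile with probability above $1-\eta$. Treat uncovered sites as tiles of size one. Define
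$$
Y_k'=\begin{cases}\star,&\zeta_k=1,\\ g(\zeta,U)_k,&\zeta_k=0\text{ and }k+[-t,t]^2\text{ lies in one tile},\\0,&\text{otherwise.}\end{cases}
$$

On a tile $T$, the word $Y_T'$ is a function of $(\zeta_T,U_T)$. Each of the finitely many patterns $(\zeta_T,Y'_T)$ of positive probability corresponds to a subset of $[0,1]^T$. With normalized Lebesgue measure, this subset is an atomless standard probability space. Fix a measure isomorphism from it onto $(\mathbb R^{m-1})^T$ with the standard Gaussian measure, and let $Z_T$ be the image of $U_T$.

Given $(\zeta,Y')$, the blocks $U_T$ are independent and uniform on these subsets. Hence $Z$ is white Gaussian and independent of $Y'$. Conversely, $Y'$ determines $\zeta$ and the tiles, after which $Z$ determines $U$. So $X\mapsto(Y',Z)$ is an exact flow.

We have $\mathbb P(Y_0'\ne\varphi(X)_0)\le3\eta$. The alphabet is fixed and $\psi$ is local and bounded, so the losses of $(Y',\psi(Y'))$ tend to those of $(\varphi,\psi)$ as $\eta\to0$. The conditional mean does at least as well as $\psi$. Thus $e_{\rm flow}\le e^*$. ∎

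## Appendix C. Proof of Theorem 3.3

We first prove two lemmas. The first is a form of soft covering [12].

**Lemma C.1.** *Let $(u,b,\hat x)$ be random variables such that $u$ is uniform on a cube, $b$ and $\hat x$ are finite-valued, and $I(u;b,\hat x)<H(b)$. For every $\varepsilon>0$ and all large $n$, there are a map $\psi_n$ and a coupling of an i.i.d. sample $u^n$ with an i.i.d. sample $b^n$ such that*
$$
\Big\|\frac1n\sum_{i=1}^n{\rm Law}\big(u_i,b_i,\psi_n(b^n)_i\big)-{\rm Law}(u,b,\hat x)\Big\|_{\rm TV}<\varepsilon .
$$

*Proof.* Let $\pi$ be the law of $b$, let $q(\hat x|b)$ be the conditional law of $\hat x$, and let $p(u|b,\hat x)$ be the conditional density of $u$. We use the same letters for their $n$-fold products. Put $2\gamma=H(b)-I(u;b,\hat x)$.

Draw $\psi_n(b^n)\sim q(\cdot|b^n)$ independently for every word, and set
$$
F(u^n)=\sum_{b^n}\pi(b^n)\,p\big(u^n\,|\,b^n,\psi_n(b^n)\big).
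$$
The summands are independent and $\mathbb EF=1$. Let $F_1$ be the sum of those summands that are at most $e^{-\gamma n}$. Then ${\rm Var}\,F_1\le e^{-\gamma n}$.

The quantity $\mathbb E\int(F-F_1)$ is the probability that an i.i.d. sample satisfies $\sum_i\log[\pi(b_i)p(u_i|b_i,\hat x_i)]>-\gamma n$. The terms have mean $-2\gamma$, so this probability tends to zero. Hence $\mathbb E\int|F-1|\to0$.

Averaged over $\psi_n$, the pair $(b^n,\psi_n(b^n))$ is an i.i.d. sample of $(b,\hat x)$. The expected distance of its empirical law from ${\rm Law}(b,\hat x)$ therefore tends to zero. Fix a map $\psi_n$ for which both errors are small.

Draw $b^n\sim\pi$, and then draw $u^n\sim p(\cdot|b^n,\psi_n(b^n))$. The averaged law is as required, and $u^n$ has density $F$. By maximal coupling, we can make $u^n$ exactly uniform by changing it on an event of probability $\frac12\int|F-1|$. ∎

**Lemma C.2.** *Let $u,u'$ be jointly stationary fields, each i.i.d. uniform on $[0,1]$. Given finitely many pairs $F,G$ of square-integrable functions of a field and $\varepsilon>0$, there is an isomorphism $\Theta$ of the i.i.d. uniform field onto itself such that, for every pair,*
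$$
\big|\,\mathbb E\|F(u)-G(\Theta u)\|^2-\mathbb E\|F(u)-G(u')\|^2\,\big|<\varepsilon .
$$

*Proof.* The marginals are fixed, so $L^2$ approximations of $F$ and $G$ are uniform over all couplings. We may assume that both functions depend only on a window $[-t,t]^2$, and only on which interval of length $1/N$ contains each entry.

These intervals divide $[0,1]^\Lambda$ into finitely many cells. Cut each cell into pieces of prescribed measures and match the pieces. This gives a measure-preserving bijection $\sigma$ of $[0,1]^\Lambda$, modulo null sets, such that for uniform $v$ the cells of $(v,\sigma v)$ have the same joint law as those of $(u_\Lambda,u'_\Lambda)$.

Write $u_k=\theta(\zeta_k,U_k)$, where $\theta(1,x)=\eta x$ and $\theta(0,x)=\eta+(1-\eta)x$. Then $\zeta$ is i.i.d. Bernoulli($\eta$), and $U$ is an independent i.i.d. uniform field. Choose tiles of shape $\Lambda$ from $\zeta$. Obtain $U'$ by applying $\sigma$ to $U$ on each tile, and put $(\Theta u)_k=\theta(\zeta_k,U_k')$. This is an isomorphism.

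Given $\zeta$, whenever the window lies in one tile, the intervals of $(U,U')$ in the window have exactly the desired law. They agree with those of $(u,\Theta u)$ except with probability $O(\eta)$. It suffices to take $L$ large, $\eta$ small, and tiles that cover the origin with probability close to one. ∎

*Proof of Theorem 3.3.* The lower bound follows as in Appendix B. For the upper bound, take a pair $(Y,\hat X)$ from the infimum.

By (A3), $0<\mathsf H(\bar Y)<\infty$. With small probability, replace the pair by an independent copy of $\bar Y$ and the zero field. Then quantize $\hat X$. We may thus assume that $\hat X$ is finite-valued and that $\mathsf I:=\mathsf I(X;Y,\hat X)<\mathsf H(\bar Y)$.

By (A3), $X$ is isomorphic to an i.i.d. uniform field $u$. Also, $Y$ is isomorphic to an i.i.d. field $B$ whose entry $B_k=(\beta_k^1,\beta_k^2,\dots)$ is a sequence of independent nonconstant bits with total entropy $\mathsf H(\bar Y)$. Fix these isomorphisms, and let $B^J$ consist of the first $J$ bits.

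Approximate $X_0$ and $S_0$ in $L^2$ by bounded local functions of $u$. Approximate $Y_0$ by a bounded local function of $B^J$, with $J$ so large that $H(B_0^J)>\mathsf I$. These approximations involve only the marginals, so they remain valid under every coupling of $u$ and $B$.

For every $t$,
$$
I(u_\Lambda;B^J_\Lambda,\hat X_\Lambda)\le I(X;Y_{\Lambda^t},\hat X_{\Lambda^t})+|\Lambda|\,H\big(B_0^J\,\big|\,Y_{[-t,t]^2}\big).
$$
The last entropy tends to zero as $t\to\infty$. So the left side is less than $H(B_\Lambda^J)$ for all large $L$. Apply Lemma C.1 to $(u_\Lambda,B^J_\Lambda,\hat X_\Lambda)$ with $n=K^2$, arranging the $n$ blocks in a box $\Lambda_{KL}$.

We now construct a new coupling of $u$ and $B$. Draw the field $\beta^{J+1}$, and use it to choose tiles of shape $\Lambda_{KL}$. On each tile, independently, draw $(u,B^J)$ from the coupling of the lemma. Draw all remaining entries and bits independently with their usual laws.

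Given $\beta^{J+1}$, each of the fields $u$ and $B^J$ has its original product law. Thus $u$ and $B$ have exactly the right laws. Through the fixed isomorphisms, they give a stationary coupling of $X$ with a field $Y'\overset{\rm law}=\bar Y$.

The field $Y'$ determines $B$, and hence the tiles. Let $\hat X'$ equal $\psi_n(B^J)$ on each tile and $0$ elsewhere. It is a bounded factor of $Y'$.

The tiles are independent of their contents. By the lemma, the bounded local approximations of the two losses, averaged over sites away from block boundaries, are close to their original values. The remaining sites have arbitrarily small density when $L$ is large and the tiles cover nearly everything. So the losses of $(Y',\hat X')$ are arbitrarily close to those of $(Y,\hat X)$.

Finally, adjoin an independent white Gaussian field $Z$. By (A3), $(Y',Z)$ is isomorphic to an i.i.d. uniform field $u'$. Both losses have the form $\mathbb E\|F(u)-G(u')\|^2$. Lemma C.2 therefore replaces the coupling by an isomorphism $X\mapsto(Y',Z)$, with an arbitrarily small change in the losses. This is a matched flow. Since $\hat X'$ is still a function of $Y'$ alone, the conditional mean does at least as well. ∎

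## Appendix D. Proofs of Theorems 4.1, 4.2 and 4.3

*Proof of Theorem 4.1.* Consider the Gibbs law $e^{-\beta(j-t)^2}/\vartheta_\beta(t)$ on the integers $j$, with $t$ uniform on $[0,1]$. Its mean energy $\mathbb E(j-t)^2$ decreases continuously from $\infty$ to $1/12$ as $\beta$ increases. When the mean energy is $\rho$, this $\beta$ attains the infimum defining $\Gamma(\rho)$, and the mean entropy equals $\Gamma(\rho)>0$.

The function $\Gamma$ is concave and $D_{X|S}$ is convex, so both are continuous at the points in question. Since $S_0$ has a density, $S_0/\Delta$ modulo $1$ converges to the uniform law as $\Delta\to0$.

For a local rescaler with $\mathcal L_{\rm LR}<\rho\Delta^2$ and decoder radius $t$, we have $I(X;\hat X_\Lambda|S)\le|\Lambda^t|\,H(Y_0|S_0)$. Gibbs' inequality with the optimal $\beta$ gives
$$
H(Y_0|S_0)\le\beta\rho+\mathbb E\log\vartheta_\beta(S_0/\Delta)=\Gamma(\rho)+o(1).
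$$
Together with Theorem 3.1, this proves the lower bound.

For the upper bound, take $1/12<\rho'<\rho$ and $0<R<\Gamma(\rho')$. Choose a finite-valued $\hat X$ with $\mathsf H(\hat X|S)-\mathsf H(\hat X|X)\le R$ and with error close to $D_{X|S}(R)$. Given $(X,\hat X)$, draw the integers $Y_k/\Delta$ independently from the Gibbs law with $t=S_k/\Delta$, using the $\beta$ that corresponds to $\rho'$.

Then $\mathcal L_{\rm LR}/\Delta^2\to\rho'$ and $H(Y_0|S_0)\to\Gamma(\rho')$. Moreover,
$$
\mathsf I(X;Y,\hat X)-\mathsf H(Y)=\mathsf H(\hat X|Y)-\mathsf H(\hat X|X)-H(Y_0|S_0). \tag{D.1}
$$
Since $Y_0\to S_0$ in probability, (A1) gives, for all $L$ and $t$,
$$
\limsup_{\Delta\to0}\mathsf H(\hat X|Y)\le\limsup_{\Delta\to0}\frac{H(\hat X_\Lambda|Y_{\Lambda^t})}{|\Lambda|}\le\frac{H(\hat X_\Lambda|S_{\Lambda^t})}{|\Lambda|}.
$$
As $t\to\infty$ and then $L\to\infty$, the right side tends to $\mathsf H(\hat X|S)$. So (D.1) is negative for small $\Delta$, and the pair is admissible. Let $R\uparrow\Gamma(\rho')$ and $\rho'\uparrow\rho$. ∎

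*Proof of Theorem 4.2.* We first check that $\mathsf h(S)$ is finite. Write $S_\Lambda=A_\Lambda X_{\Lambda^t}$. The singular values of $A_\Lambda$ lie between $\min\|a\|$ and $\max\|a\|$. Split $X_{\Lambda^t}$ along $\ker A_\Lambda$ and its orthogonal complement, and bound the entropy of the first part by that of a Gaussian. This gives $h(X_{\Lambda^t})\le h(S_\Lambda)+C|\Lambda^t|$, as required. Put $\kappa=\mathsf h(X)-\mathsf h(S)+\log\Delta$.

*Properties of $\Phi$.* A stationary Gaussian field has entropy rate $\frac12\int\log\det(2\pi e f)\,d\omega$, where $f$ is the density of the absolutely continuous part of its spectrum [19]. Let $\Pi(\omega)$ be the orthogonal projection onto the line spanned by $a(\omega)^*$.

For $\lambda\ge1$, filtering $N$ by $\Pi+\sqrt\lambda(I-\Pi)$ leaves $AN$ unchanged. This observation, together with scaling of $N$, gives
$$
\Phi(\delta,D)+\tfrac{m-1}2\log\lambda\le\Phi(\delta,\lambda D)\le\Phi(\lambda\delta,\lambda D)=\Phi(\delta,D)+\tfrac m2\log\lambda . \tag{D.2}
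$$
Hence $D_0$ exists and is unique. Next set
$$
\Psi(\delta,D)=\tfrac{m-1}2\log\tfrac{2\pi eD}{m-1}+\tfrac12\log(2\pi e\delta)-\int\log\|a\|\,d\omega .
$$
Hadamard's inequality in a basis adapted to $\Pi$, followed by Jensen's inequality, gives $\Phi\le\Psi$. The spectral density $\delta\|a\|^{-2}\Pi+\frac{D}{m-1}(I-\Pi)$ shows that $\Phi(\delta,D+C\delta)\ge\Psi(\delta,D)$, where $C=\int\|a\|^{-2}d\omega$.

Let $D_1$ solve $\Psi(\delta,D_1)=\kappa$. It is the first expression in the theorem, and $D_1\le D_0\le D_1+C\delta$. Thus $D_0\to0$, and $D_0\sim D_1$ when $\delta/\Delta^{2/m}\to0$.

Also $\Phi(\delta,D)\le\frac m2\log(2\pi eD/m)$, and white noise gives equality when $\delta\ge\frac Dm\int\|a\|^2d\omega$. This yields the second expression. It remains to prove $e^*\sim D_0$.

*Lower bound.* Take a local rescaler with losses below $\delta$ and $D$. Put $E_k=X_k-\mathbb E[X_k|Y_{k+[-t,t]^2}]$. As $t\to\infty$, $(AE)_0$ tends to $S_0-\mathbb E[S_0|Y]$ in $L^2$. So for large $t$ we have $\mathbb E|(AE)_0|^2<\delta$ and $\mathbb E\|E_0\|^2<D$. Furthermore,
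$$
h(E_\Lambda)\ge h(X_\Lambda|Y_{\Lambda^t})\ge h(X_\Lambda)-H(Y_{\Lambda^t}).
$$
Comparison with the Gaussian field of the same covariance gives $\Phi(\delta,D)\ge\mathsf h(X)-\mathsf H(Y)$.

Let $U$ be an independent i.i.d. field, uniform on $[-\frac12,\frac12]$. Then $Y+\Delta U\to S$ in mean square, uniformly over the rescalers considered. By (A1),
$$
\mathsf H(Y)+\log\Delta=\mathsf h(Y+\Delta U)\le\mathsf h(S)+o(1).
$$
Thus $\Phi(\delta,D)\ge\kappa-o(1)$, and (D.2) gives $D\ge(1-o(1))D_0$.

*Upper bound.* Fix $\lambda>1$ and put $\delta'=(\sqrt\delta-\Delta)^2\sim\delta$. By (D.2), there is a Gaussian field $N$, independent of $X$, that satisfies the constraints $(\delta',\lambda D_0)$ and has
$$
\mathsf h(N)\ge\kappa+\tfrac{m-1}2\log\lambda-o(1).
$$
Put $\hat X=X+N$ and $Y=Q(A\hat X)$. Then $\mathcal L_{\rm LR}<\delta$ and $\mathcal L_{\rm HR}\le\lambda D_0$. Since $Y$ is a local function of $\hat X$ and $D_0\to0$,
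$$
\mathsf I(X;Y,\hat X)\le\mathsf h(X+N)-\mathsf h(N)\le\mathsf h(X)-\mathsf h(N)+o(1).
$$
On the other hand,
$$
\mathsf H(Y)\ge\mathsf h(S+AN)-\log\Delta\ge\mathsf h(S)-\log\Delta .
$$
The pair is therefore eventually admissible. Let $\lambda\downarrow1$. ∎

*Proof of Theorem 4.3.* Choose a finite-valued $\hat X$ with $\mathsf I(X;\hat X)\le\mathsf H(\bar Y)$ and with error $D$ close to $\bar D$. Let $X'$ be a conditionally independent copy of $X$ given the field $\hat X$, and put $Y=Q(AX')$.

Then $Y$ has the law of $\bar Y$, and $\mathbb E\|X_0-X_0'\|^2\le2D$. Consequently
$$
\sqrt{\mathcal L_{\rm LR}}\le\frac\Delta2+\sup\|a\|\sqrt{2D}<\sqrt\delta .
$$
By conditional independence and (A1),
$$
I(X;Y_\Lambda|\hat X_\Lambda)\le H(Y_\Lambda|\hat X_\Lambda)-H(Y_\Lambda|\hat X)=o(|\Lambda|).
$$
Hence $\mathsf I(X;Y,\hat X)=\mathsf I(X;\hat X)\le\mathsf H(\bar Y)$. Definition (3.3) and Theorem 3.3 now give the two upper bounds.

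Conversely, every pair in Theorem 3.3 satisfies $\mathsf I(X;\hat X)\le\mathsf H(\bar Y)$, so its error is at least $\bar D$. ∎
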